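# Optimal Closed-Form Approximations of Drift-Diffusion Response Times Under Time-Varying Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a Drift-Diffusion Model (DDM) to response times that are influenced by external signals requires the first-passage density under a time-dependent drift. Grivol, Halaburda and Tuzhilin (2026) approximate it in closed form for a high threshold $u$, without an error bound. We determine how accurate such formulas can be. For drifts bounded by $M$, put $\delta=2Mt/u$. Their formula has worst-case relative error at least $\delta$ at time $t$. We give a ratio of two explicit integrals that lies within a factor $1-\delta^2$ of the density for every measurable drift, and a recursion with relative error $\delta^{n+1}$. Our main result is that the best relative error attainable from $k$ continuous statistics of the past drift is $\delta^2e^{-\Theta(\sqrt k)}$. Finally, for drifts that are positive on average, $2N+1$ explicit linear differential equations reproduce the whole response-time law with $L^1$ error $Ce^{-c\sqrt N}$, uniformly in the threshold.

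## 1. Introduction

People make decisions while notifications, messages and recommendations keep arriving. In a DDM, such signals change the rate at which evidence accumulates. The response time is then the first passage of Brownian motion through a curve, and its density is rarely explicit.

Grivol, Halaburda and Tuzhilin (2026), hereafter GHT, base their ExtDDM likelihood on an approximation of this density. Their main result (Theorem 3.2) says that the approximation is valid as $u\to\infty$ for bounded, Riemann integrable drifts. It gives no rate. It also concerns a fixed time window, on which the probability of any response tends to zero.

This paper makes three contributions.

1. **Explicit relative error bounds.** For bounded measurable drifts, we improve the worst-case error from order $u^{-1}$ to order $u^{-2}$ in closed form, and to any order by iteration (Theorem 3.1 and Corollary 3.2).

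2. **The best possible accuracy.** We prove matching upper and lower bounds, up to constants in the exponent, over all formulas of a given size (Theorem 3.4). In particular, no fixed number of single integrals can beat the order $u^{-2}$.

3. **The whole response-time law.** We give an approximation on $(0,\infty)$ whose error bound is independent of $u$ and which allows inhibitory periods (Theorem 4.1). For one fixed positive drift, the GHT formula has $L^1$ error above $1/6$ at every threshold (Proposition 4.2).

## 2. Background and Previous Work

The GHT formula is the *tangent approximation* of Strassen (1967) and Daniels (1974). Its asymptotic validity was studied by Cuzick (1981), on whom GHT rely, and by Lerche (1986). Ferebee (1983) and Jennen (1985) obtained higher-order asymptotic corrections for smooth boundaries.

A bounded drift gives only a Lipschitz boundary. For that class, Downes and Borovkov (2008) proved two-sided density bounds, whose relative width in our setting is of order $u^{-1}$.

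### 2.1. Related work

Three further bodies of work bear on our results.

*Integral equations.* The equations in Lemma A.1 are classical (Fortet, 1943; Durbin, 1985; Peskir, 2002). Combining them with a free parameter is an idea of Buonocore, Nobile and Ricciardi (1987). One choice of that parameter gives Durbin's series, whose first correction is already a single integral. Durbin and Williams (1992) bound its error for concave or convex boundaries. Zipkin (2011) proves uniform convergence under an additional condition and studies a rescaled iteration. Our choice of parameter and norm gives an explicit contraction in relative error, without convexity or smoothness.

*Expansions in the boundary.* Hobson, Williams and Wood (1999) and Liang (2026) expand crossing probabilities around a reference boundary. Liang bounds the absolute remainder through the Cameron–Martin norm of the perturbation. That bound does not vanish as $u\to\infty$ on a fixed window, and the norm grows with the horizon under persistent signals.

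*Reduced models and numerical methods.* Exponential sums for the heat kernel underlie fast solvers (Greengard and Lin, 2000; Jiang, Greengard and Wang, 2015), and we borrow this device. Barnett et al. (2019) study the stability of heat potential equations on fixed domains. Low-dimensional reductions of neuron models appear in Augustin et al. (2017), and fast DDM likelihoods in Liu et al. (2025).

Our lower bound combines the antipodal argument of DeVore, Howard and Micchelli (1989) with a mixed-derivative argument in the spirit of Abelson (1980). We know of no earlier lower bound of this kind for first-passage densities, nor of a threshold-independent guarantee such as Theorem 4.1.

## 3. Model

The evidence process is
$$Z_t=m(t)+B_t,\qquad m(t)=\int_0^t\mu(s)\,ds,$$
where $B$ is standard Brownian motion and $\mu(t)$ abbreviates the deterministic drift $\mu(X(t),t)$ produced by the signal $X$. We assume that $\mu$ is Borel and satisfies

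**A2.** $|\mu(t)|\le M$ for all $t$, where $M>0$.

GHT's assumption A1, Riemann integrability, is not needed. The reaction time is $\tau=\inf\{t:Z_t=u\}$ with $u>0$. By the strong Markov property, our results apply after each reset, with the drift shifted in time.

Let $\phi_r(z)=(2\pi r)^{-1/2}e^{-z^2/(2r)}$, and put
$$b(t)=u-m(t),\qquad p(t)=\phi_t(b(t)),\qquad \bar\mu(s,t)=\frac{m(t)-m(s)}{t-s}.$$
The tangent to $b$ at $t$ and the chord over $[s,t]$ have intercepts
$$\Lambda(t)=b(t)+t\mu(t),\qquad \ell(s,t)=b(t)+t\bar\mu(s,t).$$
By Lemma A.1, $\tau$ has a continuous, possibly defective, density $g$. The integrand in GHT's Theorem 3.2 simplifies to
$$g_{\tan}(t)=\Lambda(t)\,p(t)/t .$$
All proofs are in Appendix A.

### 3.1. Main Model Approximation

We replace the tangent intercept by an average of chord intercepts:
$$\hat g(t)=\frac{p(t)}t\,\frac{\int_0^t\ell(s,t)\,w(s,t)\,ds}{\int_0^t w(s,t)\,ds},\qquad
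w(s,t)=\sqrt{\frac{t}{2\pi s^3(t-s)}}\;\exp\Big(-\frac{\ell(s,t)^2(t-s)}{2st}\Big). \tag{1}$$
This formula has no tuning parameter and is exact for constant drift.

**Theorem 3.1.** *Suppose $0<L\le\Lambda\le U$ on $(0,T]$. Put $\delta=(U-L)/(U+L)$ and $\lambda=2LU/(L+U)$. For every $t\in(0,T]$:*

*(i) The closed form satisfies*
$$1-\delta^2\le\frac{\hat g(t)}{g(t)}\le\frac1{1-\delta^2}.$$

*(ii) Define $A_0=\lambda$ and*
$$A_{n+1}(t)=\lambda+\int_0^t(\ell(s,t)-\lambda)\,w(s,t)A_n(s)\,ds .$$
*Then $g_n(t)=A_n(t)p(t)/t$ satisfies $|g_n(t)/g(t)-1|\le\delta^{n+1}$ for all $n\ge0$.*

**Corollary 3.2.** *Assume A2 and let $\delta=2MT/u<1$.*

*(i) Theorem 3.1 applies with $L=u(1-\delta)$ and $U=u(1+\delta)$. In particular, for every Borel set $E\subset(0,T]$,*
$$(1-\delta^2)\int_E\hat g\;\le\;P(\tau\in E)\;\le\;\frac1{1-\delta^2}\int_E\hat g .$$

*(ii) The supremum of $|g_{\tan}(T)/g(T)-1|$ over drifts with a single jump is at least $\delta$.*

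*(iii) If $\mu$ is $\gamma$-Hölder on $[0,T]$ with $0<\gamma\le1$, then uniformly on $(0,T]$ as $u\to\infty$,*
$$g_{\tan}/g=1+O(u^{-1-2\gamma}),\qquad \hat g/g=1+O(u^{-2-4\gamma}).$$

To compare (1) with all other closed forms, we count the numbers that a formula retains about the past.

**Definition 3.3.** Fix $u,t,M$. A real functional $G$ of drifts on $[0,t]$ satisfying A2 has *size at most $k$* if, for every $\sigma\in(0,t)$, it can be written as
$$G(\mu)=\Theta\Big(S\big(\mu|_{[0,\sigma]};\,m(t),\mu(t)\big),\;m(\sigma),\;\mu|_{(\sigma,t]}\Big).$$
Here $S$ takes values in $\mathbb R^k$ and is continuous in its first argument for the supremum norm. The map $\Theta$ is arbitrary. Both may depend on $u,t,M,\sigma$.

For example, any function of $k$ integrals $\int_0^tF_i(s,m(s),\mu(s),m(t),\mu(t))\,ds$ with continuous, dominated integrands has size at most $k$. So does any output of a well-posed $k$-dimensional differential equation driven by $(m,\mu)$. The formulas $g_{\tan}$, $g_1$ and $\hat g$ have sizes at most $0$, $1$ and $2$. Define
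$$R_k=\inf_{G\text{ of size}\le k}\ \sup_{|\mu|\le M}\ \Big|\frac{G(\mu)}{g(t)}-1\Big| .$$

**Theorem 3.4 (main result).** *There are absolute constants $C,c>0$ such that, whenever $\delta=2Mt/u\le1/2$ and $t\le u^2$,*
$$\delta^2e^{-C\sqrt k}\;\le\;R_k\;\le\;C\delta^2e^{-c\sqrt k}\qquad\text{for all }k\ge1 .$$
*The upper bound is attained by explicit formulas and does not need $t\le u^2$. The lower bound uses only piecewise smooth drifts, so it also holds under A1.*

Thus (1) has the optimal order in $u$, $t$ and $M$. Reducing the error by a further small factor $\eta$ takes $\Theta(\log^2(1/\eta))$ statistics. At times proportional to $u$, no formula of bounded size has vanishing worst-case relative error.

## 4. The Whole Response-Time Law under Kernel Structure

GHT model nudges at times $x_j$ by $\mu(t)=\Psi\big(\sum_jh(t-x_j)\big)$. Suppose there are finitely many nudges, $\Psi$ is Lipschitz, $h$ is integrable and $(1+s)h(s)$ is bounded. Then $\Lambda(t)-u=t\mu(t)-m(t)$ is bounded, so Theorem 3.1 gives relative error $O(u^{-2})$ on all of $(0,\infty)$.

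For persistent nudging we assume that the drift is positive on average.

**A3.** There are $\alpha>0$ and $D\ge0$ with $m(t)-m(s)\ge\alpha(t-s)-D$ for all $s<t$.

This covers every nudge schedule when $\inf\Psi>0$. It also covers every periodic drift with positive mean, including those that change sign.

For an integer $N\ge1$, a real number $\lambda$ and $|j|\le N$, put $d=N^{-1/2}$ and
$$\zeta_j=\alpha\big(1+i\sinh(jd)\big),\qquad \omega_j=\frac{\alpha d}{2\pi}(\zeta_j-\lambda)\cosh(jd). \tag{2}$$

**Theorem 4.1.** *Assume A2 and A3, and take $\lambda=12M$. Define the real function $g^{(N)}$ by the linear system*
$$y_j'=\Big(\frac{\zeta_j^2}2-\mu(t)\zeta_j\Big)y_j+g^{(N)},\quad y_j(0)=0,\qquad
g^{(N)}(t)=\Big(\frac{b(t)}t+\lambda\Big)p(t)+\sum_{|j|\le N}\omega_jy_j(t).$$
*There are $C,c,N_0>0$, depending only on $M/\alpha$ and $\alpha D$, such that for every $u>0$ and $N\ge N_0$,*
$$\int_0^\infty|g^{(N)}(t)-g(t)|\,dt\le Ce^{-c\sqrt N}.$$

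The system runs forward in time and needs no knowledge of future signals. Taking the positive part of $g^{(N)}$ does not increase the error. By contrast, raising the threshold does not make the tangent formula accurate for the whole law.

**Proposition 4.2.** *Let $\mu$ alternate between $1$ and $3$ on intervals of length $1/100$. Then $\int_0^\infty|g_{\tan}-g|>1/6$ for every $u>0$.*

## 5. Conclusion

In the high-threshold regime, the optimal relative error of a formula of size $k$ is $(Mt/u)^2e^{-\Theta(\sqrt k)}$. Under A3, $O(\log^2(1/\eta))$ state variables give the whole law to $L^1$ accuracy $\eta$ at any threshold.

We have not optimized the constants in Theorems 3.4 and 4.1, and the bounds assume that integrals and differential equations are evaluated exactly. We prove no lower bound for the $L^1$ problem and report no experiments.

## Impact Statement

This work is theoretical. More accurate response-time likelihoods can support helpful interventions, but they could also be used to capture attention against users' interests.

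## A. Proofs

*Table 1. Additional notation*

| Symbol | Definition |
|---|---|
| $q(s,t)$ | $\phi_{t-s}(m(t)-m(s))$ |
| $A(t)$ | $t\,g(t)/p(t)$ |
| $K(r,z)$ | $(z/r-\lambda)\,\phi_r(z)$ |
| $K_N(r,z)$ | $\sum_{j=-N}^{N}\omega_j\,e^{r\zeta_j^2/2-z\zeta_j}$, real by conjugate symmetry |

Constants $C,c>0$ may change from line to line. We use $\int_0^\infty\phi_r(ar)\,dr=1/a$ for $a>0$.

### A.1. Integral equations

**Lemma A.1.** *Under A2, $\tau$ has a density $g$ that is continuous on $[0,\infty)$. For every $t>0$,*
$$p(t)=\int_0^tq(s,t)g(s)\,ds,\qquad g(t)=\frac{b(t)}tp(t)+\int_0^t\bar\mu(s,t)q(s,t)g(s)\,ds. \tag{3}$$

*Proof.* Let $F$ be the law of $\tau$. It has no finite atoms, since $P(Z_t=u)=0$. With $\Phi$ the normal distribution function, the strong Markov property gives
$$P(Z_t\ge u)=\int_{(0,t)}\Phi\Big(\frac{m(t)-m(s)}{\sqrt{t-s}}\Big)F(ds).$$
As a function of $t$, the integrand starts from $1/2$ at $t=s$. It is absolutely continuous, with derivative $(\mu(t)-\bar\mu/2)q=O((t-s)^{-1/2})$. By Fubini's theorem,
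$$P(Z_t\ge u)=\tfrac12F((0,t])+\int_0^t\!\int_{(0,r)}\big(\mu(r)-\tfrac12\bar\mu(s,r)\big)q(s,r)\,F(ds)\,dr .$$
The left side is absolutely continuous with derivative $(\mu+b/(2t))p$. Hence $F$ has a density satisfying
$$g(t)=\big(2\mu(t)+b(t)/t\big)p(t)-\int_0^t\big(2\mu(t)-\bar\mu(s,t)\big)q(s,t)g(s)\,ds\quad\text{a.e.} \tag{4}$$

On bounded intervals this gives $g(t)\le C+C\int_0^t(t-s)^{-1/2}g(s)\,ds$. Substituting the inequality into itself and using $\int g\le1$ shows that $g$ is locally bounded.

Apply the strong Markov property to $\varepsilon^{-1}P(u<Z_t<u+\varepsilon)$ and let $\varepsilon\downarrow0$. Dominated convergence gives the first equation of (3) for every $t$. Inserting it in (4) gives the second almost everywhere. The right side of the second equation is continuous and tends to $0$ at $0$, because its integrand is continuous in $t>s$ and is $O((t-s)^{-1/2})$. We take it as our version of $g$. ∎

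**Lemma A.2.** *For every $t>0$,*
$$\int_0^tw(s,t)A(s)\,ds=1,\qquad \int_0^t\ell(s,t)w(s,t)A(s)\,ds=A(t). \tag{5}$$
*If $L\le\Lambda\le U$ on $(0,T]$, then $\ell(s,t)$ and $A(t)$ lie in $[L,U]$ for $0<s<t\le T$.*

*Proof.* The ratio $q(s,t)p(s)/p(t)$ is a Brownian bridge density, namely $\phi_{s(t-s)/t}\big(b(s)-sb(t)/t\big)$. Since $b(s)-sb(t)/t=(t-s)\ell(s,t)/t$, it equals $s\,w(s,t)$. So the first equation of (3) is the first of (5). The two equations of (3) together give $tg(t)=\int_0^t\ell\,q\,g\,ds$, which is the second.

Next, $(b(r)/r)'=-\Lambda(r)/r^2$ almost everywhere, so
$$\ell(s,t)\int_s^tr^{-2}dr=\frac{b(s)}s-\frac{b(t)}t=\int_s^t\Lambda(r)r^{-2}dr .$$
Thus $\ell$ is an average of $\Lambda$. Since $A\ge0$, (5) shows that $A(t)$ is an average of $\ell$. ∎

We also need (5) after time inversion. Fix $t$, and for $s\in(0,t]$ put
$$x=u^2\Big(\frac1s-\frac1t\Big),\qquad \beta(x)=u\Big(\frac{b(s)}s-\frac{b(t)}t\Big),\qquad H(x)=\frac{A(s)}u .$$
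Then $\beta(0)=0$, $\beta'(x)=\Lambda(s)/u$ almost everywhere, and $g(t)=uH(0)p(t)/t$. The chord slope $\bar\beta(x,y)=(\beta(y)-\beta(x))/(y-x)$ equals $\ell/u$ at the corresponding times. Changing variables in (5) gives, for $x\ge0$,
$$1=\int_x^\infty\phi_{y-x}\big(\beta(y)-\beta(x)\big)H(y)\,dy,\qquad
H(x)=\int_x^\infty\bar\beta(x,y)\,\phi_{y-x}\big(\beta(y)-\beta(x)\big)H(y)\,dy. \tag{6}$$

### A.2. Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* (i) A random variable $X\in[L,U]$ with mean $a$ satisfies
$$\operatorname{Var}X\le(U-a)(a-L)\le a^2\frac{(U-L)^2}{4LU}=\frac{a^2\delta^2}{1-\delta^2}.$$
The same final bound holds for variables in $[1/U,1/L]$. For any two such variables, Cauchy–Schwarz gives the Kantorovich-type inequality $E[XY]\le EX\,EY/(1-\delta^2)$.

Let $\pi$ be the probability measure proportional to $w(s,t)\,ds$, and let $\pi'=w(s,t)A(s)\,ds$. Put $\hat A=E_\pi\ell=t\hat g(t)/p(t)$. By (5), $A(t)=E_{\pi'}\ell$, and
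$$A(t)=\frac{E_\pi[\ell A]}{E_\pi A}\le\frac{\hat A}{1-\delta^2},\qquad
\hat A=\frac{E_{\pi'}[\ell/A]}{E_{\pi'}[1/A]}\le\frac{A(t)}{1-\delta^2}.$$

(ii) For $a\in[L,U]$ we have $|a-\lambda|\le\delta a$. In particular $|A_0-A|\le\delta A$. By (5), $A$ is a fixed point of the recursion. If $|A_n-A|\le\delta^{n+1}A$ on $(0,T]$, then
$$|A_{n+1}(t)-A(t)|\le\delta^{n+2}\int_0^t\ell\,w\,A\,ds=\delta^{n+2}A(t).\qquad∎$$

*Proof of Corollary 3.2.* (i) We have $|\Lambda(t)-u|=|t\mu(t)-m(t)|\le2MT$.

(ii) Let $\mu=-M$ before $T-\varepsilon$ and $\mu=M$ from then on. Then $\Lambda=u$ before the jump and $\Lambda=u+2M(T-\varepsilon)$ after it. As $\varepsilon\downarrow0$, $\ell(s,T)\to u$ for each $s<T$. Since $\ell\ge u$, the weight $w$ is dominated by its value at $\ell=u$, which is integrable. Hence $A(T)-u=\int(\ell-u)wA\,ds\to0$, and $\Lambda(T)/A(T)\to1+\delta$.

(iii) Let $M_\gamma$ be the Hölder constant, and take $u$ large enough that $\delta\le1/2$. For $s'<s$,
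$$\Lambda(s)-\Lambda(s')=s'\big(\mu(s)-\mu(s')\big)+\int_{s'}^s\big(\mu(s)-\mu(r)\big)dr ,$$
which is at most $TM_\gamma(s-s')^\gamma$ in absolute value. Since $|ds/dx|\le T^2/u^2$, we get
$$|\beta'(x)-\beta'(y)|\le\varepsilon|x-y|^\gamma,\qquad \varepsilon=M_\gamma(T/u)^{1+2\gamma}.$$
The Gaussian factor in (6) is at most $(y-x)^{-1/2}e^{-(y-x)/8}$. So (6) gives $|H(x)-\beta'(x)|\le C\varepsilon$, and $x=0$ is the claim for $g_{\tan}$.

It follows that both $\bar\beta(0,y)$ and $H(y)$ lie within $C\varepsilon(1+y)$ of $\beta'(0)$. In the variable $y$, the measure $\pi$ has density at most $Cy^{-1/2}e^{-y/8}$. Therefore
$$|H(0)-\hat A/u|=\frac{|\operatorname{Cov}_\pi(\bar\beta(0,\cdot),H)|}{E_\pi H}\le C\varepsilon^2.\qquad∎$$

### A.3. The upper bound in Theorem 3.4

We use Theorem 5.1 of Trefethen and Weideman (2014). Suppose $F$ is analytic in $|\operatorname{Im}v|<\vartheta$, tends to zero uniformly at infinity there, and has $L^1$ norm at most $I$ on each horizontal line. Then for $d>0$,
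$$\Big|d\sum_{j\in\mathbb Z}F(jd)-\int_{\mathbb R}F\Big|\le\frac{2I}{e^{2\pi\vartheta/d}-1}. \tag{7}$$

**Lemma A.3.** *Let $\alpha>0$, $B,D\ge0$ and $\max(B/\alpha,\alpha D)\le R$. There is a function $E_N$ such that $|K(r,z)-K_N(r,z)|\le E_N(r)$ whenever $|z-\alpha r|\le Br$ and $z\ge\alpha r-D$, and*
$$\int_0^\infty E_N(r)\,dr\le C\,\frac{|\alpha-\lambda|+B}{\alpha}\,e^{-c\sqrt N}.$$
*The constants depend only on $R$.*

*Proof.* The scaling $(r,z,\lambda)\mapsto(\alpha^2r,\alpha z,\lambda/\alpha)$ reduces the claim to $\alpha=1$. Since $K=(-\partial_z-\lambda)\phi_r$, Fourier inversion gives
$$K(r,z)=\frac1{2\pi}\int_{\mathbb R}(\zeta-\lambda)e^{r\zeta^2/2-z\zeta}\cosh v\,dv,\qquad \zeta=1+i\sinh v .$$
The sum $K_N$ is the truncated trapezoidal rule for this integral. Neither changes if the integrand is replaced by its even part. With $y=z-r$, that part is
$$F(v)=\frac{e^{-y}}{2\pi}\cosh v\;e^{-\frac r2\cosh^2v}\big[(1-\lambda)\cos(y\sinh v)+\sinh v\,\sin(y\sinh v)\big].$$

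Let $\vartheta=1/(8+8R)$ and $X=\cosh(\operatorname{Re}v)$. For $|\operatorname{Im}v|<\vartheta$,
$$|\cosh v|\le X,\quad|\sinh v|\le X,\quad|\operatorname{Im}\sinh v|\le\vartheta X,\quad\operatorname{Re}\cosh^2v\ge X^2\cos2\vartheta\ge\tfrac34X^2 .$$
Use $|\cos a|\le e^{|\operatorname{Im}a|}$, $|\sin a|\le|a|e^{|\operatorname{Im}a|}$, $|y|\le Br$ and $y\ge-D$. With $B'=|1-\lambda|+B$, we obtain
$$|F(v)|\le e^DX\big(|1-\lambda|+BrX^2\big)e^{-rX^2/4}\le CB'Xe^{-rX^2/8}.$$
On each horizontal line this integrates to at most $CB'r^{-1/2}e^{-r/8}$. By (7), we may take
$$E_N(r)=CB'\Big(r^{-1/2}e^{-r/8}e^{-2\pi\vartheta/d}+d\sum_{j>N}\cosh(jd)\,e^{-r\cosh^2(jd)/8}\Big).$$
The second term in parentheses integrates in $r$ to $8d\sum_{j>N}1/\cosh(jd)\le16e^{-Nd}$. Finally, $1/d=Nd=\sqrt N$. ∎

*Proof of the upper bound.*

**Construction.** In (6), both $\bar\beta$ and $H$ lie in $[1-\delta,1+\delta]$. Take $\alpha=1-\delta$, $\lambda=1-\delta^2$, $B=2\delta$ and $D=0$. Define
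$$\mathcal K\psi(x)=\int_x^\infty K\big(y-x,\beta(y)-\beta(x)\big)\psi(y)\,dy,$$
and define $\mathcal K_N$ likewise with $K_N$. By (6), $H=\lambda+\mathcal KH$.

Use the norm $\|\psi\|_H=\sup|\psi|/H$. Since $|\bar\beta-\lambda|\le\delta\bar\beta$, (6) gives $\|\mathcal K\|\le\delta\le1/2$. Lemma A.3 gives $\|\mathcal K_N-\mathcal K\|\le C\delta e^{-c\sqrt N}$. For $N$ above an absolute constant $N_0$, we therefore have $\|\mathcal K_N\|\le3/4$, and $H_N=(1-\mathcal K_N)^{-1}\lambda$ satisfies
$$\|H_N-H\|_H\le C\delta e^{-c\sqrt N}\le\tfrac12 .$$
Our formula is $G=u\hat H_N\,p(t)/t$, where
$$\hat H_N=\frac{\int_0^\infty\bar\beta(0,y)\,\phi_y(\beta(y))H_N(y)\,dy}{\int_0^\infty\phi_y(\beta(y))H_N(y)\,dy}. \tag{8}$$

**Error.** By (6), the denominator is at least $1/2$, and $\int(\bar\beta(0,y)-H(0))\phi_y(\beta(y))H(y)\,dy=0$. Hence
$$|\hat H_N-H(0)|\le2\int_0^\infty|\bar\beta(0,y)-H(0)|\,\phi_y(\beta(y))\,|H_N-H|(y)\,dy\le4\delta\|H_N-H\|_H\le C\delta^2e^{-c\sqrt N}.$$

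**Size.** Put
$$Y_j(x)=\int_x^\infty e^{(y-x)\zeta_j^2/2-(\beta(y)-\beta(x))\zeta_j}H_N(y)\,dy .$$
The exponential has modulus at most $e^{-\alpha^2(y-x)/2}$. These functions solve the linear system
$$-Y_j'=(\zeta_j^2/2-\beta'\zeta_j)Y_j+H_N,\qquad H_N=\lambda+\sum_j\omega_jY_j .$$

Given $\sigma$, let $\xi=x(\sigma)$. Let $S$ consist of the values $Y_j(\xi)$ and the parts over $(\xi,\infty)$ of the two integrals in (8). Since $Y_{-j}=\overline{Y_j}$, these are $2N+3$ real numbers. They depend only on $\mu|_{[0,\sigma]}$ and $m(t)$. They are continuous in $\mu|_{[0,\sigma]}$, by dominated convergence in each term of the uniformly convergent Neumann series for $H_N$.

The data $m(\sigma)$ and $\mu|_{(\sigma,t]}$ determine $p(t)$ and $\beta$ on $[0,\xi]$. Together with $S$, they determine $H_N$ on $[0,\xi]$ through the linear system, and hence $G$. So $G$ has size at most $2N+3$.

For $k\ge2N_0+5$, take $N=\lfloor(k-3)/2\rfloor$. For smaller $k$, use $g_1$, which has size at most $1$ and error at most $\delta^2$, and enlarge $C$. ∎

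### A.4. The lower bound in Theorem 3.4

We find two pasts that a given formula cannot distinguish, and show that they interact differently with a later signal.

**Step 1: admissible drifts.** Let $\nu$ be Lipschitz, piecewise smooth and supported in $[1/2,3/2]$, with $\nu=0$ near $1$ and $\|\nu'\|_\infty\le\eta\le\delta/6$. Set
$$m(s)=-\frac su\,\nu(x(s)),\qquad \mu(s)=-\frac{\nu(x(s))}u+\frac us\,\nu'(x(s)),$$
using right derivatives of $\nu$ at corners. Then $\beta(x)=x+\nu(x)$.

Since $t\le u^2$, we have $1/s\le5/(2t)$ on the support and $1/u\le u/t$. Also $|\nu|\le\eta/2$. Hence $|\mu|\le3u\eta/t\le M$.

Define $\sigma$ by $x(\sigma)=1$. All these drifts have $m(\sigma)=m(t)=\mu(t)=0$, so $g(t)$ is the same multiple of $H(0)$ for all of them. Write $\nu=\nu_1+\nu_2$, with $\nu_1$ supported below $1$ and $\nu_2$ above $1$. The drift on $[0,\sigma]$ depends only on $\nu_2$, and the drift on $(\sigma,t]$ only on $\nu_1$.

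**Step 2: the interaction term.** Put $\Delta=(\nu(y)-\nu(x))/(y-x)$. By (6), $H=1+\mathcal T_\nu H$, where
$$\mathcal T_\nu f(x)=\int_x^\infty\Delta\,\phi_{y-x}\big((y-x)(1+\Delta)\big)f(y)\,dy .$$
Let $\mathcal T^0_\nu$ be the same operator with Gaussian factor $\phi_{y-x}(y-x)$. It is linear in $\nu$. In the supremum norm, both operators have norm $O(\eta)$. Their difference has norm $O(\eta^2)$, because $|\phi_r(r+r\Delta)-\phi_r(r)|\le C\eta r^{1/2}e^{-r/8}$. Since $0\le H\le2$, iteration gives
$$H(0)=1+\mathcal T_\nu1(0)+(\mathcal T^0_\nu)^21(0)+O(\eta^3).$$

The term $\mathcal T_\nu1(0)=\int y^{-1}\nu(y)\,\phi_y(y+\nu(y))\,dy$ is additive over the two disjoint supports. Also $\mathcal T^0_{\nu_2}\mathcal T^0_{\nu_1}1(0)=0$, since $\nu_1$ vanishes on $[1,\infty)$. Write $H_{\epsilon_1\epsilon_2}$ for the solution with $\nu=\epsilon_1\nu_1+\epsilon_2\nu_2$. Only $\mathcal T^0_{\nu_1}\mathcal T^0_{\nu_2}1(0)$ and the remainder survive in the mixed difference:
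$$\sum_{\epsilon_1,\epsilon_2=\pm1}\epsilon_1\epsilon_2H_{\epsilon_1\epsilon_2}(0)
=\frac2\pi\int_{1/2}^1\!\int_1^{3/2}\frac{\nu_1(x)\,\nu_2(y)\,e^{-y/2}}{x^{3/2}(y-x)^{3/2}}\,dy\,dx+O(\eta^3). \tag{9}$$

For $\kappa>0$ and $\psi$ compactly supported in $(0,1/2)$, choose
$$\nu_1(1-r)=\kappa(1-r)^{3/2}\psi(r),\qquad \nu_2(1+r)=\kappa e^{(1+r)/2}\psi(r).$$
The double integral in (9) becomes $\kappa^2Q(\psi)$, where
$$Q(\psi)=\iint\psi(r)\psi(r')(r+r')^{-3/2}\,dr\,dr' .$$

**Step 3: a sphere on which $Q$ is bounded below.** Let $d=k^{-1/2}$. For a unit vector $\theta\in\mathbb R^{k+1}$, put
$$\chi_\theta(v)=\sum_{j=0}^k\theta_j\Big(1-\Big|\frac{v-1}d-j-1\Big|\Big)^+,\qquad \psi_\theta(r)=r^{-1/4}\chi_\theta(-\log r).$$
The support of $\psi_\theta$ lies in $[e^{-1-3\sqrt k},e^{-1}]$, so $\|\psi_\theta\|_\infty+\|\psi_\theta'\|_\infty\le e^{C\sqrt k}$.

Substitute $r=e^{-v}$. Euler's beta integral gives the Fourier transform of the resulting convolution kernel, so
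$$Q(\psi_\theta)=\iint\frac{\chi_\theta(v)\chi_\theta(v')\,dv\,dv'}{(2\cosh\frac{v-v'}2)^{3/2}}
=\frac1{2\pi}\int_{\mathbb R}|\hat\chi_\theta(y)|^2\,\frac{|\Gamma(\frac34+iy)|^2}{\Gamma(\frac32)}\,dy .$$
Stirling's formula and the absence of zeros of $\Gamma$ give $|\Gamma(\frac34+iy)|^2\ge ce^{-\pi|y|}$. For $|y|\le\pi/d$,
$$|\hat\chi_\theta(y)|=d\Big(\frac{\sin(yd/2)}{yd/2}\Big)^2\Big|\sum_j\theta_je^{ijyd}\Big|\ge\frac{4d}{\pi^2}\Big|\sum_j\theta_je^{ijyd}\Big| .$$
The squared modulus of the last sum integrates to $2\pi/d$ over this interval. Hence $Q(\psi_\theta)\ge cd\,e^{-\pi^2/d}$.

So there is an absolute constant $C_1>0$ such that, with $P=e^{C_1\sqrt k}$ and for every unit $\theta$,
$$Q(\psi_\theta)\ge1/P,\qquad \|\nu_1'\|_\infty,\ \|\nu_2'\|_\infty\le\kappa P .$$
Take $\kappa=c_0\delta P^{-4}$ and $\eta=\kappa P$, with $c_0$ a small absolute constant. Then $\eta\le\delta/6$ and $\eta^3\le c_0\kappa^2/P$. Thus (9) is at least
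$$\frac{\kappa^2}{\pi P}=\frac{c_0^2\,\delta^2}{\pi P^{9}}\qquad\text{for every unit }\theta. \tag{10}$$

**Step 4: indistinguishable pasts.** Let $G$ have size at most $k$ and worst-case relative error $\mathcal E$. The drift on $[0,\sigma]$ is linear in $\theta$. So $\theta\mapsto S(\mu|_{[0,\sigma]};0,0)$ is a continuous map from the $k$-sphere to $\mathbb R^k$. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm\theta$.

Use this $\theta$ in both $\nu_1$ and $\nu_2$. On the four drifts in (9), the value of $G$ does not depend on $\epsilon_2$, so its mixed difference is zero. Since $H\le2$, the left side of (9) is therefore at most $8\mathcal E$. Comparing with (10) gives $\mathcal E\ge\delta^2e^{-C\sqrt k}$. ∎

### A.5. Proofs for Section 4

Define $\mathcal L\psi(t)=\int_0^tK\big(t-s,m(t)-m(s)\big)\psi(s)\,ds$. By (3), for every real $\lambda$,
$$g=(b/t+\lambda)p+\mathcal Lg. \tag{11}$$
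The next lemma shows that this equation is stable on every horizon. Its proof uses the convexity argument behind Kato's inequality.

**Lemma A.4.** *Assume A2 and take $\lambda=12M$. There is an absolute constant $C_0$ such that, for all $T>0$ and all real $\psi\in C[0,T]$,*
$$\|\psi\|_{L^1(0,T)}\le C_0\|\psi-\mathcal L\psi\|_{L^1(0,T)}.$$

*Proof.* By Brownian scaling, assume $M=1$. Put $f=\psi-\mathcal L\psi$ and
$$V(t,z)=\int_0^t\phi_{t-s}\big(z-m(t)+m(s)\big)\psi(s)\,ds .$$
This function is continuous and vanishes at $t=0$. It and its $z$-derivatives have Gaussian decay as $|z|\to\infty$. For $z\ne0$ it is smooth in $z$ and locally Lipschitz in $t$, with $V_t=\frac12V_{zz}-\mu V_z$ for almost every $t$.

Writing $r=t-s$,
$$V_z(t,z)=\int_0^t\Big(\bar\mu-\frac zr\Big)\phi_r(z)\,e^{z\bar\mu-r\bar\mu^2/2}\,\psi(s)\,ds .$$
The function $r\mapsto(|z|/r)\phi_r(z)$ is a probability density that concentrates at $0$ as $z\to0$. So $V_z$ is bounded for $0<|z|\le1$, and for $t>0$,
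$$V_z(t,0+)=\int_0^t\bar\mu\,q\,\psi\,ds-\psi(t)=12V(t,0)-f(t). \tag{12}$$

Let $J(a)=\sqrt{a^2+\varepsilon^2}-\varepsilon$ and $W=J(V)$. Convexity gives $W_t\le\frac12W_{zz}-\mu W_z$ for $z\ne0$. Since $|J'|\le1$ and $aJ'(a)\ge J(a)$, (12) gives
$$W_z(t,0+)\ge12W(t,0)-|f(t)| .$$

Take the weight $\rho(z)=1-e^{-4|z|}+\mathbf 1_{z>0}\ge0$. Away from zero it satisfies $\frac12\rho''+\mu\rho'\le-4e^{-4|z|}$. Multiply the differential inequality by $\rho$, integrate by parts over $|z|>z_0$, integrate in $t$, and let $z_0\downarrow0$. Using $\rho(0+)=1$, $\rho(0-)=0$ and $\rho'(0\pm)=\pm4$, we get
$$0\le\int\rho\,W(T,z)\,dz\le\int_0^T\Big[-4\int e^{-4|z|}W\,dz+(4+\mu)W(t,0)-\tfrac12W_z(t,0+)\Big]dt .$$
The last two terms in brackets sum to at most $-W(t,0)+\frac12|f(t)|$. Letting $\varepsilon\downarrow0$ yields
$$4\int_0^T\!\!\int e^{-4|z|}|V|\,dz\,dt+\int_0^T|V(t,0)|\,dt\le\tfrac12\|f\|_1. \tag{13}$$

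By (12), $\psi=f-12V(\cdot,0)+\int_0^t\bar\mu\,q\,\psi\,ds$. The part of this integral with $s>t-1$ has $L^1$ norm at most $\sqrt{2/\pi}\,\|\psi\|_1$. For $t>1$, the semigroup property shows that the remaining part equals
$$\int\phi_1'\big(-z-m(t)+m(t-1)\big)V(t-1,z)\,dz .$$
Its absolute value is at most $C\int e^{-4|z|}|V(t-1,z)|\,dz$. So (13) gives $(1-\sqrt{2/\pi})\|\psi\|_1\le C\|f\|_1$. ∎

*Proof of Theorem 4.1.* The system is linear, with bounded measurable coefficients and continuous forcing. It has a unique solution, and $g^{(N)}$ is continuous and real. Variation of constants gives
$$g^{(N)}=(b/t+\lambda)p+\mathcal L_Ng^{(N)},$$
where $\mathcal L_N$ is $\mathcal L$ with $K_N$ in place of $K$.

Assumptions A2 and A3 force $\alpha\le M$, so Lemma A.3 applies with $B=2M$. Hence $\mathcal L_N-\mathcal L$ has norm at most $\varepsilon_N=Ce^{-c\sqrt N}$ on every $L^1(0,T)$.

By (11), the error $\psi=g^{(N)}-g$ satisfies $\psi-\mathcal L\psi=(\mathcal L_N-\mathcal L)g^{(N)}$. Lemma A.4 and $\int g\le1$ give
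$$\|\psi\|_{L^1(0,T)}\le C_0\varepsilon_N\big(1+\|\psi\|_{L^1(0,T)}\big).$$
Once $C_0\varepsilon_N\le1/2$, we obtain $\|\psi\|_{L^1(0,T)}\le2C_0\varepsilon_N$. Let $T\to\infty$. ∎

*Proof of Proposition 4.2.* Take $\lambda=2$ in (11). Then $g-g_{\tan}=(2-\mu)p+\mathcal Lg$, with $|2-\mu|=1$.

Since $\mu\ge1$, we have $\int g=1$. Also $q(s,t)\ge\phi_{t-s}(3(t-s))$, so (3) gives $\int_0^\infty p\ge1/3$.

With $\varepsilon=1/100$, we have $|\bar\mu(s,t)-2|\le\min\{1,\varepsilon/(t-s)\}$. Therefore
$$\|\mathcal Lg\|_1\le\int_0^\infty\frac{\min\{1,\varepsilon/r\}}{\sqrt{2\pi r}}\,dr=4\sqrt{\frac{\varepsilon}{2\pi}}<\frac16 .$$
The triangle inequality gives $\|g-g_{\tan}\|_1>1/6$. ∎
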